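# A BBP Law for Threshold States with General Data and Finite Width: Weakly Noisy Gradient Descent on Logarithmic Time Scales

Claude

*Autonomous unpublished manuscript*

## Abstract

Sarao Mannelli et al. proposed that gradient descent solves phase retrieval when the states on its loss plateau have a BBP outlier. They conjectured that the same mechanism governs other problems in which a symmetry hides the signal. We prove a law of this kind for gradient descent with small fixed Gaussian noise, over any multiple of $\log N$ steps.

The setting is a network of finite width with a smooth Lipschitz loss and $O(N)$ samples. Apart from norm and moment bounds, the data need only be invariant under a reflection of the hidden directions. The relevant eigenvalue belongs to a trimmed Hessian, in which the negative curvature of the remaining directions is set to zero. All rates below hold up to errors that vanish with the noise.

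With no assumption on the trajectory, the overlap grows no faster than this eigenvalue allows. If the loss stays on a plateau where the eigenvalue is negative, isolated and steady, the overlap grows at that rate and reaches a constant. Until the overlap approaches $N^{-1/3}$, the remaining weights are indistinguishable in total variation from a run with the hidden directions removed. For Gaussian phase retrieval this is the run with shuffled labels, and our criterion becomes the proposed equation for the label distribution.

## 1 Introduction

Training often stalls on a plateau before the loss drops and a hidden feature is learned. Sarao Mannelli, Biroli, Cammarota, Krzakala, Urbani and Zdeborová [1] explained this for phase retrieval. In their account, the dynamics first reaches the same *threshold states* as a run with shuffled labels. It then finds the signal if the Hessian at these states has a negative outlier of Baik–Ben Arous–Péché (BBP) type [3]. They conjectured that this picture extends to other problems where few samples give no better than a random guess, and left even two-layer networks open.

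The difficulty is the time scale. An overlap of size $N^{-1/2}$ needs about $\log N$ steps to become macroscopic. During that time the other weights move in a rough landscape, where perturbations may grow faster than the signal. Our proof makes no attempt to predict their motion. It derives an equation for the overlap that holds whatever they do.

**Model.** Split the weights as $W=(m,U)\in\mathbb R^q\times\mathbb R^p$, where $m$ is the overlap with the hidden directions. The loss is

$$
L(W)=\frac1N\sum_{i=1}^n\ell_i(e_iZ_im+A_iU)+V(m,U). \tag{1}
$$

The $e_i$ are independent uniform signs. The matrices $Z_i\in\mathbb R^{k\times q}$ and $A_i\in\mathbb R^{k\times p}$ and the functions $\ell_i:\mathbb R^k\to\mathbb R$ are deterministic. We fix $k,q,B$, take $n,p\le BN$, and assume the following.

- **(A1)** $\sum_iA_i^\top A_i\preceq BN\,I$. The numbers $z_i=\|Z_i\|$ satisfy $\frac1N\sum_iz_i^8\le B$ and $\max_iz_i\le B\log N$.
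- **(A2)** The first three derivatives of each $\ell_i$ are bounded by $B$.
- **(A3)** $V$ is even in $m$. The quantities $|\nabla V(0)|$, $\|\nabla^2V\|$ and $\|\nabla^3V\|$ are at most $B$, and $\langle\nabla V(W),W\rangle\ge|W|^2/B-B$.

To obtain (1), take any data distribution that is invariant under the orthogonal reflection of a hidden subspace of fixed dimension. Condition on each sample up to this reflection. Then $m$ is the part of the first layer that lies in the hidden subspace. The vector $A_iU$ lists the rest of the preactivations, together with finitely many trained parameters of later layers.

The labels may depend on the other input coordinates in any way, and those coordinates need not be Gaussian, isotropic or independent. The term $V$ can be weight decay or a soft spherical constraint.

The algorithm is

$$
W_{t+1}=W_t-\eta\nabla L(W_t)+\sigma(\zeta_t,\xi_t). \tag{2}
$$

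The coordinates of $m_0$, $\zeta_t\in\mathbb R^q$ and $\xi_t\in\mathbb R^p$ are independent $\mathcal N(0,1/N)$. The start $U_0$ is independent of these variables and of the signs, with $|U_0|\le B$. The step $\eta\le\eta_0(B,k,q)$ and the noise level $\sigma\in(0,1]$ are fixed as $N\to\infty$.

**Related work and main contributions.** The BBP scenario was first developed for the spiked matrix-tensor model [2]. For phase retrieval, [1] combined it with the spectral formulas of Lu and Li [4]. It was refined at the level of rigor of physics in [5, 6].

Montanari and Wang [7] determine rigorously the Hessian outliers of two-layer networks after $O(1)$ steps, for Gaussian inputs. They state the connection to logarithmic times as an open problem. Convergence of gradient descent from a random start is known when the sample ratio diverges [8, 10], and at a large constant ratio for a truncated quadratic activation [9]. These works do not locate the threshold. Sharp thresholds from a random start are known for approximate message passing [11].

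We prove the following for (1)–(2), up to errors that vanish with $\sigma$.

- The overlap never outgrows the outlier of a trimmed Hessian (Theorem 1). This needs no hypothesis on the trajectory.
- On a plateau with a separated outlier, the overlap grows to a constant at the predicted rate (Theorem 2). If the loss stays on a plateau and the outliers converge, this gives the recovery criterion and the escape time (Corollary 3).
- Below overlap $N^{-1/3-\varepsilon}$, the weights $U_t$ can be coupled exactly to a run that never sees the hidden directions (Theorem 4).
- For Gaussian phase retrieval with a convergent label distribution, the criterion is the one proposed in [1] (Proposition 5).

Several ingredients come from elsewhere. Sign symmetry was exploited in [8]. Lemma 6 follows Chatterjee's method [12]. Writing a response as a correlation with the noise is classical, and bounding it through dissipation is in the spirit of [13]. Comparing runs that differ by a kick is standard for saddle points [14].

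## 2 BBP outliers and the growth of the overlap

### 2.1 The trimmed Hessian

Let $L_0(U)=L(0,U)$, $f_i=\nabla\ell_i(A_iU)$ and $D_i=\nabla^2\ell_i(A_iU)$. The Hessian of $L$ at $(0,U)$ is

$$
\begin{pmatrix}F&G^\top\\G&H\end{pmatrix},\qquad
F=\frac1N\sum_iZ_i^\top D_iZ_i+\nabla_m^2V,\qquad
G=\sum_ie_iG_i,\qquad G_i=\frac1NA_i^\top D_iZ_i,
$$

with $H=\nabla^2L_0(U)$. Only $G$ depends on the signs. Let $\Pi$ be the spectral resolution of $H$, and put

$$
\rho(dx)=\tfrac1N\operatorname{tr}\Pi(dx),\qquad \nu(dx)=\sum_iG_i^\top\Pi(dx)\,G_i .
$$

An eigenvalue $-\gamma$ below the spectrum of $H$ makes $\gamma+F-G^\top(H+\gamma)^{-1}G$ singular. We average this matrix over the signs and replace $H$ by its positive part:

$$
S(\gamma)=\gamma+F-\int\frac{\nu(dx)}{x_++\gamma},\qquad \gamma>0. \tag{3}
$$

Call $\gamma>0$ an **unstable rate** if $S(\gamma)$ is singular. Each ordered eigenvalue of $S(\gamma)$ increases with slope at least one. So there are at most $q$ unstable rates, counted with multiplicity. Let $\gamma(U)$ be the largest, or $0$ if there is none. A subscript $t$ denotes evaluation at $U_t$.

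The sign average is harmless near $m=0$ (Appendix D). The trimming is a real change. A few negative eigenvalues of $H$, such as those created by individual samples, may lie below the signal eigenvalue. The theorems show that such eigenvalues do not set the growth rate.

### 2.2 Main results

Fix $K>0$ and let $T=\lfloor K\log N\rfloor$. "With high probability" means with probability tending to one as $N\to\infty$.

**Theorem 1.** *For every $\varepsilon>0$ there is $\sigma_0>0$ such that, for each fixed $\sigma<\sigma_0$, the following hold with high probability.*

*(a) Among the times $t\le T$ before $|m_t|$ first exceeds $\sigma^2$, all but $\varepsilon\log N$ satisfy $\rho_t((-\infty,-\varepsilon])\le\varepsilon$.*

*(b) For all $t\le T$,*

$$
|m_t|\le N^{-1/2+\varepsilon}\prod_{s<t}(1+\eta\gamma_s).
$$

For the converse we need a plateau, meaning $|\nabla L_0(U_t)|\le M\sigma$ for a constant $M$. While $|m_t|\le\sigma^2$, this holds whenever the training loss drops by $O(\sigma^2)$ per step. It always holds outside an $O(M^{-2})$ fraction of the horizon; see (6).

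**Theorem 2.** *Fix $M,\varepsilon>0$, $\gamma_*\ge\varepsilon$, and a deterministic $t_0=o(\log N)$. There is $\sigma_0>0$ such that, for each fixed $\sigma<\sigma_0$ and some $\delta=\delta(\sigma)>0$, the following holds with high probability for every $t_1\le T$. Suppose that at all times $t\in[t_0,t_1]$,*

1. *$|\nabla L_0(U_t)|\le M\sigma$;*
2. *$\gamma_t\ge\gamma_*$, and no unstable rate lies in $(\gamma_*-\varepsilon,\gamma_*)$.*

*Then*

$$
\max_{t\le t_1}|m_t|\ge\min\bigl\{\delta,\;N^{-1/2-\varepsilon}(1+\eta\gamma_*)^{t_1}\bigr\}.
$$

The premise of [1] is that the dynamics settles on a plateau with limiting statistics. We formalize it as follows. The run has a **threshold plateau with rates** $\gamma^{(1)}\ge\dots\ge\gamma^{(q)}\ge0$ if there is a constant $M$ such that, for each small $\sigma$, there are $t_0=o(\log N)$ and $\delta_0>0$ with this property. With high probability, at all times $t_0\le t\le T$ before $|m_t|$ reaches $\delta_0$:

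- $|\nabla L_0(U_t)|\le M\sigma$;
- the unstable rates, padded with zeros, differ from $\gamma^{(1)},\dots,\gamma^{(q)}$ by an amount that tends to $0$ with $\sigma$.

**Corollary 3.** *Assume a threshold plateau. For every $\varepsilon>0$ and all small $\sigma$, the following hold with high probability.*

- *If $\gamma^{(1)}=0$, then $\max_{t\le T}|m_t|\le N^{-1/2+\varepsilon}$.*
- *If $\gamma^{(1)}>0$ and $2K\log(1+\eta\gamma^{(1)})>1$, then $|m_t|$ reaches a positive constant $\delta(\sigma)$. It first does so at a time within $\varepsilon\log N$ of*

$$
\frac{\log N}{2\log(1+\eta\gamma^{(1)})}.
$$

## 3 Threshold states and shuffled labels

Let $\bar U_t$ be the run with the hidden directions removed:

$$
\bar U_{t+1}=\bar U_t-\eta\nabla L_0(\bar U_t)+\sigma\xi_t,\qquad \bar U_0=U_0 .
$$

For isotropic Gaussian inputs and a teacher that sees only the hidden directions, this is training on labels independent of the inputs. That is the shuffled-label experiment of [1].

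**Theorem 4.** *For every fixed $\sigma$ and $\varepsilon>0$, there is a coupling of the two runs such that, with high probability, $U_t=\bar U_t$ for all $t\le T$ up to and including the first time that $|m_t|>N^{-1/3-\varepsilon}$.*

The hypotheses and rates in Theorems 1(b) and 2 depend only on $U_t$ and the unsigned data. Below overlap $N^{-1/3-\varepsilon}$ they can therefore be read from the shuffled run. In particular, failure of recovery can be established from the shuffled run alone.

We now specialize to Gaussian phase retrieval. Take $k=q=1$, $n/N\to\alpha$, $\ell_i=\ell(\cdot,y_i)$ and $V=v(|W|^2)$. Let $A_i=a_i^\top$, where the $a_i\sim\mathcal N(0,I_N)$ are independent of each other and of all $(z_j,y_j)$. Put $\mu_t=-2v'(|U_t|^2)$. For a law $P$ of $(D,z)$ and a number $\mu$, define

$$
\Psi(\chi)=\alpha\,\mathbb E_P\frac{D}{1+\chi D}-\frac1\chi-\mu,\qquad
\Phi(\chi)=\alpha\,\mathbb E_P\frac{z^2D}{1+\chi D}-\mu .
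$$

Let $\rho_P$ be the probability measure whose Stieltjes transform $\chi=\int(x-\lambda)^{-1}\rho_P(dx)$ solves $\Psi(\chi)=\lambda$ for $\operatorname{Im}\lambda>0$.

**Proposition 5.** *Suppose that the empirical law of $(D_i,z_i)$ converges to $P$ and that $\mu_t\to\mu$. Convergence is in probability, as $N\to\infty$ and then $\sigma\to0$, uniformly over $t_0\le t\le T$ before $|m_t|$ reaches $\delta_0$.*

*Then $\rho_P$ is supported in $[0,\infty)$. For $\gamma>0$, the number $\chi_\gamma=\int(x+\gamma)^{-1}\rho_P(dx)$ satisfies $1+\chi_\gamma D>0$ almost surely. In the same limit, $\gamma_t$ converges to the positive root of*

$$
\gamma+\Phi(\chi_\gamma)=0,
$$

*or to $0$ if there is none. A root exists if and only if $\lim_{\gamma\downarrow0}\Phi(\chi_\gamma)<0$.*

Suppose, as [1] does, that the threshold states are marginal, so that $\Psi(\chi_0)=\Psi'(\chi_0)=0$. The boundary of recovery is then $\Phi(\chi_0)=0$. With $\chi_0=\alpha/\bar\lambda$, these are the BBP conditions in Eqs. (6)–(7) of [1]. Our criterion does not need marginality.

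## 4 Discussion

On logarithmic time scales, the threshold-state mechanism follows from reflection symmetry and weak noise. Gaussian data, a solvable mean-field theory and a stable trajectory are not needed.

Several restrictions remain.

- The noise is essential to the proof. We take $N\to\infty$ before $\sigma\to0$, so exact gradient flow is not covered.
- Assumption (A2) admits the quartic loss of [1] only after a smooth truncation, at any fixed level. The spherical constraint is soft.
- The lower bound assumes a plateau. We do not prove that the run stays on one, and we do not compute $P$ or the value $\alpha\approx13.8$ predicted in [1].
- Recovery means a constant overlap, which may depend on $\sigma$.

The results say nothing about times much longer than $\log N$. There, memory at long lags could amplify the overlap without any outlier.

## Appendix A. A closed equation for the overlap

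Constants $C$ depend only on $B,k,q,\eta$. We write $r_N$ for a deterministic quantity of the form $N^{-1/2+o(1)}$, which may change between lines and may depend on $\sigma$ and $K$. For $v=(v_i)_{i\le n}$, put $\|v\|_a=(\frac1N\sum_i|v_i|^a)^{1/a}$. All bounds hold with high probability, simultaneously for times up to $T$.

We use two Gaussian estimates, each failing with probability $O(N^{-2})$.

- If a centered Gaussian vector $v$ has covariance of polylogarithmic norm, then $\|v\|_4\le(\mathbb E\|v\|_4^4)^{1/4}+1$. This holds because $\|\cdot\|_4$ is $N^{-1/4}$-Lipschitz.
- Linear and quadratic forms in $\xi_s$ of polylogarithmic operator norm are within $r_N$ of their means.

In particular $|\xi_s|\le C$, $\|A\xi_s\|_4\le C$ and $|\zeta_s|+|m_0|\le r_N$. The gradient of $L$ is $C$-Lipschitz, and (A3) gives $|W_t|\le C$.

**Lemma 6.** *Let $e\in\{\pm1\}^n$ have law proportional to $\exp(h\cdot e-\frac12e^\top Je)$, with $J$ symmetric. Put $l_i=h_i-\sum_{j\ne i}J_{ij}e_j$. For $c\in\mathbb R^n$, the variable $Y=\sum_ic_i(e_i-\tanh l_i)$ satisfies $\mathbb EY^2\le C(1+\|J\|)^2|c|^2$.*

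*Proof.* Let $Y^{(i)}$ be $Y$ with $e_i$ flipped. Given the other signs, $e_i-\tanh l_i$ is centered and $Y+Y^{(i)}$ is constant. Hence

$$
\mathbb EY^2=\tfrac12\sum_ic_i\,\mathbb E\bigl[(e_i-\tanh l_i)(Y-Y^{(i)})\bigr].
$$

Taylor's formula gives

$$
|Y-Y^{(i)}|\le2|c_i|+2\Bigl|\sum_{j\ne i}J_{ij}c_j\tanh'(l_j)\Bigr|+2\sum_jJ_{ij}^2|c_j|.
$$

The off-diagonal part of $J$ has norm at most $2\|J\|$. The matrix $(J_{ij}^2)$ has row sums, and hence norm, at most $\|J\|^2$. Cauchy–Schwarz finishes the proof. ∎

For $s<t$ define the $q\times q$ matrix

$$
\Sigma_{ts}=\frac1{\sigma N}\sum_i(Z_i^\top f_{i,t})\,(Z_i^\top D_{i,s}A_i\xi_s)^\top .
$$

**Proposition 7.** *For any fixed $\sigma$, with $\kappa_t=\sum_{s\le t}|m_s|$,*

$$
\Bigl|m_{t+1}-(1-\eta F_t)m_t-\eta^2\sum_{s<t}\Sigma_{ts}m_s\Bigr|\le C\sigma^{-2}\kappa_t^2+r_N. \tag{4}
$$

*Proof.* Put $f_i^\pm=\frac12[\nabla\ell_i(A_iU+Z_im)\pm\nabla\ell_i(A_iU-Z_im)]$. Then $|f_i^\pm|\le B$ and

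$$
|f_i^+-f_i|+|f_i^-|\le Cz_i|m|,\qquad |f_i^--D_iZ_im|\le Cz_i^2|m|^2 .
$$

The gradient is affine in the signs:

$$
\nabla L=\nabla V+\frac1N\sum_i(Z_i^\top f_i^-,\,A_i^\top f_i^+)+\sum_ie_iO_i,\qquad
O_i=\frac1N(Z_i^\top f_i^+,\,A_i^\top f_i^-).
$$

Since $V$ is even in $m$, the first component of (2) reads

$$
m_{t+1}=(1-\eta F_t)m_t-\frac\eta N\sum_ie_iZ_i^\top f_{i,t}^++O(|m_t|^2+r_N). \tag{5}
$$

Condition on $W_0,\dots,W_t$. The transition densities are Gaussian, so the posterior law of the signs has the form in Lemma 6, with

$$
J_{ij}=\frac{N\eta^2}{\sigma^2}\sum_{s<t}\langle O_{i,s},O_{j,s}\rangle .
$$

By (A1), $|\sum_ic_iO_i|^2\le C|c|^2/N$, so $\|J\|\le CT/\sigma^2$. Differentiating the log-likelihood at the true signs gives

$$
l_i=X_i+J_{ii}e_i-\frac\eta\sigma\sum_{s<t}\langle Z_i^\top f_{i,s}^+,\zeta_s\rangle,\qquad
X_i=-\frac\eta\sigma\sum_{s<t}\langle f_{i,s}^-,A_i\xi_s\rangle .
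$$

The vectors $Z_i^\top f_{i,t}^+$ are fixed by the conditioning. Apply Lemma 6 to each of their coordinates, then Chebyshev's inequality and a union bound over $t$. This allows us to replace $e_i$ by $\tanh l_i$ in (5), at a cost $r_N$.

The term containing $\zeta_s$ is $O(r_N)$, and $J_{ii}\le C\sigma^{-2}z_i^2\kappa_t^2+r_N$. Since $|\tanh x-x|\le x^2$,

$$
|\tanh l_i-X_i|\le X_i^2+C\sigma^{-2}z_i^2\kappa_t^2+r_N,\qquad
|X_i|\le\frac{Cz_i}\sigma\sum_{s<t}|m_s||A_i\xi_s| .
$$

Hölder's inequality, (A1) and $\|A\xi_s\|_4\le C$ show that replacing $\tanh l_i$ by $X_i$ costs at most $C\sigma^{-2}\kappa_t^2+r_N$. Replacing $f_{i,t}^+$ by $f_{i,t}$, and $f_{i,s}^-$ by $D_{i,s}Z_im_s$, costs no more. What remains is (4). ∎

## Appendix B. The memory kernel at low noise

Put $d_t=1+|\nabla L_0(U_t)|/\sigma$. As long as $|m_t|\le\sigma^2$,

$$
|U_{t+1}-U_t|\le C\sigma d_t,\qquad
L_0(U_{t+1})\le L_0(U_t)-\tfrac\eta2|\nabla L_0(U_t)|^2+C\sigma^2 .
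$$

Let $M_t=\max_{s\le t}(t-s+1)^{-1}\sum_{j=s}^td_j$. Summing the descent inequality and using the Hardy–Littlewood maximal inequality gives, for large $N$,

$$
\sum_td_t^2\le CT,\qquad \sum_tM_t^2\le CT. \tag{6}
$$

The sums run over $t\le T$ before $|m_t|$ first exceeds $\sigma^2$. Call such a time **$M$-calm** if $M_t\le M$ and $t\ge\log\log N$.

**Lemma 8.** *Uniformly in $N$, the matrix $F$ and each moment of $\rho$ and $\nu$ are Hölder-$\frac12$ functions of $U$. Moreover, $\|\nu(I)\|\le C\rho(I)^{1/2}$ for every interval $I$.*

*Proof.* For unit vectors $v,v'$, let $\mathcal N=\sum_i(G_iv')(G_iv)^\top$. Then $\langle v,\nu(I)v'\rangle=\operatorname{tr}(\Pi(I)\mathcal N)$. By (A1) and (A2), in Frobenius norm,

$$
\|\mathcal N\|_{\rm F}\le CN^{-1/2},\qquad \|H(U)-H(U')\|_{\rm F}\le C\sqrt N\,|U-U'|.
$$

Also $\|D(U)-D(U')\|_4\le C|U-U'|^{1/2}$. This bounds the change in $F$, and it gives $\|\mathcal N(U)-\mathcal N(U')\|_{\rm F}\le CN^{-1/2}|U-U'|^{1/2}$. The claims follow from Cauchy–Schwarz for traces. ∎

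**Lemma 9.** *Suppose that $|m_u|\le\sigma^2$ for all $u\le t$. For $s<t$, put $a=\sum_{u=s}^{t-1}d_u$. Then $\|\Sigma_{ts}\|\le Ca$. For each fixed value of $j=t-s-1$,*

$$
\Bigl\|\Sigma_{ts}-\int(1-\eta x)^j\nu_s(dx)\Bigr\|\le C^{j+1}\sqrt\sigma\,a^{3/2}, \tag{7}
$$

$$
\int(1-\eta x)^j\rho_s(dx)\le Ca+C^{j+1}\sqrt\sigma\,a^{3/2}. \tag{8}
$$

*Proof.* Evaluate $D_i$, $H$ and $\mathcal N$ at $U_s$, and fix unit vectors $v,v'$. Put $\omega_i=\langle Z_iv,D_iA_i\xi_s\rangle Z_iv'$, so that

$$
\langle v',\Sigma_{ts}v\rangle=\frac1{\sigma N}\sum_i\langle\omega_i,f_{i,t}\rangle .
$$

Given the signs and the run up to time $s$, the vector $\omega$ is centered Gaussian, with covariance at most $C\operatorname{diag}(z_i^4)$. Hence $\|\omega\|_4\le C$ and $\frac1N\sum_i\langle\omega_i,f_{i,s}\rangle=O(r_N)$.

The displacement $\Delta_u=U_u-U_s$ satisfies $|\Delta_u|\le C\sigma a$ for $s\le u\le t$. Since $\|f_t-f_s\|_2\le C|\Delta_t|$, we obtain $\|\Sigma_{ts}\|\le Ca$.

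Write $f_{i,u}=f_{i,s}+D_iA_i\Delta_u+R_{i,u}$. The remainder is bounded both by $C|A_i\Delta_u|$ and by $C|A_i\Delta_u|^2$, hence by $C|A_i\Delta_u|^{3/2}$. Thus

$$
\|R_u\|_{4/3}\le C(\sigma a)^{3/2}.
$$

With $\Omega=\frac1N\sum_iA_i^\top D_i\omega_i=N\mathcal N\xi_s$, Hölder's inequality gives

$$
\sigma\langle v',\Sigma_{ts}v\rangle=\langle\Omega,\Delta_t\rangle+O\bigl((\sigma a)^{3/2}\bigr).
$$

Unrolling (2) gives

$$
\Delta_t=\sum_{u=s}^{t-1}(1-\eta H)^{t-1-u}\Bigl[\sigma\xi_u-\eta\nabla L_0(U_s)-\frac\eta N\sum_iA_i^\top R_{i,u}+O\bigl((\sigma a)^{3/2}\bigr)\Bigr].
$$

The last term includes the effect of $m_u$ and the Taylor remainder of $V$.

Put $\Omega^{(l)}=(1-\eta H)^l\Omega$ for $l\le j$, and pair it with each term. The pairings with $\nabla L_0(U_s)$, and with $\xi_u$ for $u>s$, are $O(r_N)$. The pairing $\langle\Omega^{(j)},\xi_s\rangle$ is within $r_N$ of its mean,

$$
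\operatorname{tr}\bigl((1-\eta H)^j\mathcal N\bigr)=\int(1-\eta x)^j\langle v,\nu_s(dx)v'\rangle .
$$

For the terms containing $R$, it suffices to show $\|A\Omega^{(l)}\|_4\le C^{l+1}$. We have $A\Omega^{(l)}=Q\omega$ for a block matrix $Q$ of norm at most $C^{l+1}$. So $A_i\Omega^{(l)}$ has variance at most $C\sum_{i'}\|Q_{ii'}\|^2z_{i'}^4$. The row and column sums of $\|Q_{ii'}\|^2$ are at most $C^{l+1}$. Jensen's inequality and (A1) give the required fourth moment. This proves (7).

For (8), repeat the computation with $\xi_s$ in place of $\Omega$, and use $|\langle\xi_s,\Delta_t\rangle|\le C\sigma a$. ∎

**Proof of Theorem 1(a).** At an $M$-calm time $t$, apply (8) with $s=t-j-1$, so that $a\le M(j+2)$. By Lemma 8, for fixed $j$ and small $\sigma$,

$$
\int(1-\eta x)^j\rho_t(dx)\le CM(j+2).
$$

The integrand is nonnegative because $\eta\|H\|\le\frac12$. Taking $j$ large gives

$$
\rho_t((-\infty,-\varepsilon])\le\varepsilon\quad\text{at every $M$-calm time, if }\sigma\le\sigma_0(M,\varepsilon). \tag{9}
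$$

By (6), at most $CT/M^2+\log\log N+1$ times are not calm. Choose $M$ large. ∎

## Appendix C. Growth of the overlap

### C.1 Evolution of the history

Fix $b>1$. Let $\mathcal X$ be the space of sequences $y=(y_0,y_1,\dots)$ in $\mathbb R^q$ with $b^j|y_j|\to0$, with norm $\|y\|=\sup_jb^j|y_j|$. The history of the overlap is

$$
\mathbf m_t=(m_t,m_{t-1},\dots,m_0,0,\dots).
$$

Its norm is nondecreasing in $t$.

The pairs $\pi=(F,\nu)$ lie in a compact set $\mathcal S$ that does not depend on $N$. It consists of symmetric $F$ with $\|F\|\le C$, and positive semidefinite matrix measures $\nu$ on $[-C,C]$ of mass at most $C$, with the weak topology. The ordered unstable rates, padded with zeros, are continuous on $\mathcal S$. Define

$$
\mathcal T_\pi y=\Bigl((1-\eta F)y_0+\eta^2\sum_{j\ge1}\int(1-\eta x_+)^{j-1}\nu(dx)\,y_j,\;\;y_0,\;y_1,\dots\Bigr).
$$

This operator depends continuously on $\pi$ in operator norm.

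For $|\lambda|>b$, solving coordinate by coordinate shows that $\lambda-\mathcal T_\pi$ is invertible exactly when $S((\lambda-1)/\eta)$ is. For non-real $\lambda$, this matrix has definite imaginary part. For $\lambda<-1$, it is negative definite when $\eta_0$ is small. Therefore:

> The spectrum of $\mathcal T_\pi$ outside the disc $|\lambda|\le b$ consists of the numbers $1+\eta\gamma>b$ for which $\gamma$ is an unstable rate.

**Lemma 10.** *Fix $b,M,\theta$. For small $\sigma$ there is $\delta_1\in(0,\sigma^2]$ such that, whenever $\|\mathbf m_t\|\le\delta_1$,*

$$
\|\mathbf m_{t+1}\|\le C_bM_t\|\mathbf m_t\|+r_N. \tag{10}
$$

*If $t$ is also $M$-calm, then*

$$
\|\mathbf m_{t+1}-\mathcal T_{\pi_t}\mathbf m_t\|\le\theta\|\mathbf m_t\|+r_N. \tag{11}
$$

*Proof.* Since $\kappa_t\le C_b\|\mathbf m_t\|$, a small $\delta_1$ makes the quadratic error in (4) at most $\frac\theta3\|\mathbf m_t\|$. Lemma 9 gives $\|\Sigma_{ts}\|\le CM_t(t-s+1)$, while $|m_s|\le b^{-(t-s)}\|\mathbf m_t\|$. This proves (10).

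At a calm time, the same bounds show that lags beyond a constant $j_0(b,M,\theta)$ contribute at most $\frac\theta3\|\mathbf m_t\|$ to (11). For the remaining lags, use (7), and replace $\nu_s$ by $\nu_t$ using Lemma 8. Then replace $x$ by $x_+$, using (9) and $\|\nu(I)\|\le C\rho(I)^{1/2}$. All three errors tend to zero with $\sigma$. ∎

During a block of $\tau$ calm times, $U$ moves by at most $C\sigma M\tau$. Iterating (11) and using Lemma 8 therefore gives, for any fixed $\tau,M,\theta$ and small $\sigma$,

$$
\|\mathbf m_{t+\tau}-\mathcal T_{\pi_t}^\tau\mathbf m_t\|\le\theta\|\mathbf m_t\|+r_N, \tag{12}
$$

as long as the history norm stays below $\delta_1$.

### C.2 Proof of Theorem 1(b)

Choose $b>1$ with $b^{4T}\le N^{\varepsilon/4}$. The spectral radius of $\mathcal T_\pi$ is at most $b(1+\eta\gamma(\pi))$. By compactness there is a $\tau$ such that

$$
\|\mathcal T_\pi^\tau\|\le b^{2\tau}(1+\eta\gamma(\pi))^\tau\qquad\text{for all }\pi\in\mathcal S.
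$$

Cut time into blocks of length $\tau$. For small $\sigma$, a calm block multiplies the norm by at most $b^{3\tau}\prod_s(1+\eta\gamma_s)$, the product being over the block, and adds $r_N$.

The other blocks contain at most $C\tau T/M^2+o(T)$ times. By (6) and Cauchy–Schwarz, the sum of $\log(C_bM_t)$ over these times is at most $C_bT\sqrt\tau/M+o(T)$. Choose $M$, before $\sigma$, so that this is at most $T\log b$. An incomplete last block costs a constant factor. Thus

$$
\|\mathbf m_t\|\le N^{-1/2+\varepsilon/2}\prod_{s<t}(1+\eta\gamma_s)
$$

up to and including the first time the left side exceeds $\delta_1$. After that time the product is at least $\delta_1N^{1/2-\varepsilon/2}$, and the claim follows from $|m_t|\le C$. ∎

### C.3 Proof of Theorem 2

We may assume $\varepsilon<1/10$. Choose $b>1$ with $b<1+\eta\varepsilon/4$ and $b^T\le N^{\varepsilon/4}$. Put

$$
\lambda_-=1+\eta(\gamma_*-\varepsilon/2),\qquad \lambda_+=1+\eta(\gamma_*-2\varepsilon'),
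$$

where $\varepsilon'<\varepsilon/8$ is so small that $(1+\eta\gamma_*)^T\le N^{\varepsilon/4}\lambda_+^T$. Then $b<\lambda_-<\lambda_+$.

Since $d_t\le C/\sigma$ always, every plateau time from $t_0'=\lceil Ct_0/\sigma+\log\log N\rceil$ on is $(M+2)$-calm, while the overlap is small. As $t_0'=o(\log N)$, (10) gives $\|\mathbf m_{t_0'}\|\le r_N$.

**Step 1: an invariant cone.** Let $\mathcal S_0$ be the compact set of $\pi$ that have a rate at least $\gamma_*-\varepsilon'$ and no rate in $(\gamma_*-\frac34\varepsilon,\gamma_*-\varepsilon')$. Let $P_\pi$ be the spectral projection of $\mathcal T_\pi$ outside the circle of radius $\lambda_-$. It is nonzero and continuous on $\mathcal S_0$.

The vectors $\mathcal T_\pi^j(v,0,0,\dots)$ span a dense subspace of $\mathcal X$. So $P_\pi$ cannot annihilate all the vectors $(v,0,0,\dots)$. By compactness there is $c\in(0,1]$ such that, for each $\pi\in\mathcal S_0$, some coordinate vector $v$ satisfies

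$$
\|P_\pi y\|\ge2c\max\{1,\|(1-P_\pi)y\|\},\qquad y=(v,0,0,\dots). \tag{13}
$$

Choose $\tau$ with $\lambda_-^\tau\ge4$ such that, uniformly on $\mathcal S_0$, the operator $\mathcal T_\pi^\tau$ expands the range of $P_\pi$ by at least $4\lambda_+^\tau$ and its kernel by at most $\frac14\lambda_-^\tau$.

At $t=t_0'+j\tau$, put $u_j=\|P_{\pi_t}\mathbf m_t\|$ and $w_j=\|(1-P_{\pi_t})\mathbf m_t\|$. For small $\sigma$, (12) and the continuity of $P_\pi$ give

$$
u_{j+1}\ge4\lambda_+^\tau u_j-\tfrac c4(u_j+w_j)-r_N,\qquad
w_{j+1}\le\tfrac14\lambda_-^\tau w_j+\tfrac c4(u_j+w_j)+r_N .
$$

Fix this $r_N$, and say that the run is *in the cone* if $u_j\ge\max\{cw_j,r_N\}$. The two inequalities have these consequences.

- In the cone, $u_{j+1}\ge\lambda_+^\tau u_j$ and the run remains in the cone.
- Outside the cone, $u_j\le\max\{w_j,r_N\}$, and this maximum grows by a factor of at most $\lambda_-^\tau$.

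Let $t_2$ be a block endpoint near $c_0\log N$, for a small constant $c_0$. To prove that the run is in the cone at time $t_2$, it is enough to show

$$
\|\mathbf m_{t_2}\|\ge N^{-1/2-o(1)}\lambda_+^{t_2}. \tag{14}
$$

We take $c_0$ so small that $(1+\eta\gamma_*)^{t_2}\le N^{\varepsilon/2}$. The case $t_1<t_2$ then follows from $|m_0|\ge N^{-1/2-\varepsilon/2}$, so assume $t_1\ge t_2$.

**Step 2: linearization up to time $t_2$.** Besides the true run, consider $q$ kicked runs with the same signs and noise. In each of them, $N^{-1/4}v$ is added to $m_{t_0'}$, for one coordinate vector $v$. All earlier estimates apply to these runs, with the kick added to (4).

Let $\bar W_t=(0,\bar U_t)$, driven by the same $\xi_t$. Define $\Delta_0=(m_0,0)$ and

$$
\Delta_{t+1}=(1-\eta\nabla^2L(\bar W_t))\Delta_t+\bigl(-\eta\nabla_mL(\bar W_t)+\sigma\zeta_t+\text{kick},\;0\bigr).
$$

The run $\bar U$ is independent of the signs, so Hoeffding's inequality gives $|\nabla_mL(\bar W_t)|\le r_N$. Let $\beta$ bound the initial value and the forcing. Thus $\beta=r_N$ for the true run and $\beta=2N^{-1/4}$ for a kicked run. We have $|\Delta_t|\le C^t\beta$.

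The $U$-component of $\Delta_t$ is $-\eta\sum_{s<t}E_{ts}G(\bar U_s)\Delta_s^m$. Here $E_{ts}$ is a product of matrices $1-\eta H(\bar U_u)$, and it is independent of the signs. Apply Hoeffding's inequality to the entries of $A_iE_{ts}G(\bar U_s)$. This gives

$$
\max_i|e_iZ_i\Delta_t^m+A_i\Delta_t^U|\le C^tN^{o(1)}\beta .
$$

The Taylor remainder of $\nabla L$ at $\bar W_t+\Delta_t$ is therefore at most $C^{2t}N^{o(1)}\beta^2$. For small $c_0$, Grönwall's inequality yields

$$
|\Delta_t|\le N^{1/20}\beta,\qquad |W_t-\bar W_t-\Delta_t|\le N^{1/20}\beta^2\qquad(t\le t_2). \tag{15}
$$

The same bounds hold for the histories of the $m$-components, in the norm of $\mathcal X$.

**Step 3: the noise excites the unstable mode.** By (15), each kicked run stays within $o(1)$ of the true run up to time $t_2$. Its times are therefore calm, and its pairs $\pi_t$ lie in $\mathcal S_0$. By (13), one kicked run is in the cone at time $t_0'$. At time $t_2$ its history has norm at least $N^{-1/4-o(1)}\lambda_+^{t_2}$.

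Let $\mathcal J_v\in\mathcal X$ be the response of the history of $\Delta^m$ at time $t_2$ to a unit kick $v$. Comparing the kicked and true runs through (15) gives

$$
\max_v\|\mathcal J_v\|\ge N^{-o(1)}\lambda_+^{t_2}.
$$

Now let $g=\langle\zeta_{t_0'-1},v\rangle$. For the true run, the history of $\Delta^m$ equals $\sigma g\mathcal J_v+y$, where neither $\mathcal J_v$ nor $y$ depends on $g$. The values of $g$ for which its norm is below $\sigma\|\mathcal J_v\|N^{-1/2}/\log N$ form an interval of length at most $2N^{-1/2}/\log N$. This interval has probability $o(1)$. A union bound over $v$, together with (15), proves (14).

**Step 4: conclusion.** From time $t_2$ on, the run is in the cone, where $u_j$ and the history norm are comparable. Hence

$$
\|\mathbf m_t\|\ge c'\lambda_+^{t-s}\|\mathbf m_s\|\qquad(t_2\le s\le t\le t_1), \tag{16}
$$

up to and including the first time the norm exceeds $\delta_1$.

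If that time does not occur by $t_1$, then (14) and (16) give

$$
\max_{t\le t_1}|m_t|\ge b^{-T}\|\mathbf m_{t_1}\|\ge N^{-1/2-\varepsilon}(1+\eta\gamma_*)^{t_1}.
$$

Otherwise, let $t$ be that time, and choose $s$ with $\|\mathbf m_t\|=b^{t-s}|m_s|$. By (15), $s\ge t_2$. Then (16) gives $(\lambda_+/b)^{t-s}\le1/c'$, so $t-s$ is bounded independently of $N$. Hence $|m_s|\ge\delta$ for a constant $\delta>0$. ∎

### C.4 Proof of Corollary 3

Theorem 1(b) gives the first case, and also the lower bound on the hitting time. For the upper bound, apply Theorem 2 with a tolerance $\varepsilon_1$ and $\gamma_*=\gamma^{(1)}-\varepsilon_1$. Take $\varepsilon_1$ small compared with $\varepsilon$, with $\gamma^{(1)}$, and with the gap to the next distinct limiting rate. Decrease $\delta$ so that $\delta\le\delta_0$. ∎

## Appendix D. Shuffled labels and the Gaussian formula

**Proof of Theorem 4.** Put $\beta=N^{-1/3-\varepsilon}$. Let $\tilde m_t=m_t$ before the first time that $|m_t|>\beta$, and $\tilde m_t=0$ from then on. Use $\tilde m_t$ in the update of $U$. This leaves the run unchanged up to and including that time.

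Let $\mathbb Q$ be the law of $(\bar U_t)_{t\le T}$. Given $\omega=(e,m_0,\zeta)$, the variable $\tilde m_t$ is a function of the past of $U$. The modified path has density

$$
\mathcal L_\omega=\exp\sum_t\Bigl(\frac N\sigma\langle g_t,\xi_t\rangle-\frac N{2\sigma^2}|g_t|^2\Bigr)
$$

with respect to $\mathbb Q$. Here $\xi_t$ is the noise under $\mathbb Q$, and

$$
g_t=-\eta[\nabla_UL(\tilde m_t,U_t)-\nabla L_0(U_t)]=-\eta G_t\tilde m_t+O(\beta^2).
$$

Let $\omega'$ be an independent copy of $\omega$. The product $\mathcal L_\omega\mathcal L_{\omega'}$ equals the density for the drift $g+g'$, which has mean one, times

$$
\exp\Bigl(\frac N{\sigma^2}\sum_t\langle g_t,g_t'\rangle\Bigr).
$$

Under $\mathbb Q$, the path is independent of both sign vectors. Each entry of $NG_t^\top G_t'$ is a bilinear form in $(e,e')$ of polylogarithmic operator norm. By Hoeffding's inequality, all these entries are at most $N^{2/3}$ in absolute value, except on an event of probability $\exp(-N^{1/3-o(1)})$.

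Outside this event, the exponent is $O(T\sigma^{-2}(N^{2/3}\beta^2+N\beta^3))=o(1)$. The contribution of the event itself is $o(1)$ by Cauchy–Schwarz, because

$$
\mathbb E_{\mathbb Q}(\mathcal L_\omega\mathcal L_{\omega'})^2\le\exp(CTN\beta^2/\sigma^2),\qquad N\beta^2=N^{1/3-2\varepsilon}.
$$

Thus $\mathbb E_{\mathbb Q}(\mathbb E_\omega\mathcal L_\omega)^2\le1+o(1)$. The total variation distance tends to zero, and a maximal coupling proves the theorem. ∎

**The sign average in (3).** Stop instead when $\sum_s|m_s|^2$ would exceed $\delta^2$. Then $\mathbb E_{\mathbb Q}\mathcal L_\omega^2\le\exp(CN\delta^2/\sigma^2)$.

Fix a polynomial $\varphi$ and $\theta>0$. Under $\mathbb Q$ we have $\|G^\top\varphi(H)G-\int\varphi\,d\nu\|\le\theta$, except with probability $e^{-cN}$. To see this, drop from $G$ the terms with $z_i$ above a large constant, which changes little, and apply the Hanson–Wright inequality.

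For small $\delta$, Cauchy–Schwarz transfers this bound to the true run. So while $\sum_s|m_s|^2\le\delta^2$, the unstable rates approximate the magnitudes of the negative eigenvalues of the actual trimmed Hessian at $(0,U_t)$.

**Proof of Proposition 5.** Up to a bounded term of rank one, which is negligible by the Frobenius bounds in Lemma 8,

$$
H=\frac1N\sum_iD_ia_ia_i^\top-\mu_t .
$$

First take the $D_i$ deterministic. The theorem of Silverstein and Bai [15] states that, when their empirical law converges, the spectral distribution of this matrix converges to $\rho_P$. For $\operatorname{Im}\lambda>0$, the Sherman–Morrison formula gives $N^{-1}a_i^\top(H-\lambda)^{-1}a_i=\chi/(1+\chi D_i)+o(1)$, uniformly in $i$. Hence

$$
F-\int\frac{\nu(dx)}{x-\lambda}\longrightarrow\alpha\mathbb E[z^2D]-\mu-\alpha\mathbb E\frac{z^2D^2\chi}{1+\chi D}=\Phi(\chi). \tag{17}
$$

These limits also hold when the $D_i$ depend on the data. On $\{\|A\|\le C\sqrt N\}$, the Stieltjes transforms of $\rho$ and $\nu$ are $N^{-1+o(1)}$-Lipschitz in the Gaussian entries. A fixed deviation on this set therefore has probability $\exp(-N^{2-o(1)})$. This permits a union bound over a net of all $(D_i)\in[-B,B]^n$ and all bounded $\mu_t$.

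By Theorem 1(b), the overlap stays $o(1)$ for a time of order $\log N$. Theorem 1(a) then forces $\rho_P((-\infty,0))=0$. By Lemma 8, the limit of $\nu$ also has no negative mass, so trimming has no effect in the limit.

Along the negative axis, $\chi(\lambda)$ is real, analytic and strictly increasing from $0$. The identity $\Psi(\chi(\lambda))=\lambda$ extends the Stieltjes transform of $D$ analytically, with real values, across the points $-1/\chi(\lambda)$. These points therefore lie outside the support of $D$, as in [16]. They fill an interval starting at $-\infty$, so $1+\chi_\gamma D>0$.

Letting $\lambda\to-\gamma$ in (17) gives $S(\gamma)\to\gamma+\Phi(\chi_\gamma)$. This function increases with slope at least one, which proves the remaining claims. ∎

## References

1. S. Sarao Mannelli, G. Biroli, C. Cammarota, F. Krzakala, P. Urbani, L. Zdeborová. Complex dynamics in simple neural networks: understanding gradient flow in phase retrieval. arXiv:2006.06997, 2020.
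2. S. Sarao Mannelli, G. Biroli, C. Cammarota, F. Krzakala, L. Zdeborová. Who is afraid of big bad minima? Analysis of gradient-flow in spiked matrix-tensor models. *NeurIPS*, 2019.
3. J. Baik, G. Ben Arous, S. Péché. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.* 33, 2005.
4. Y. M. Lu, G. Li. Phase transitions of spectral initialization for high-dimensional non-convex estimation. *Inf. Inference* 9, 2020.
5. T. Bonnaire, G. Biroli, C. Cammarota. The role of the time-dependent Hessian in high-dimensional optimization. arXiv:2403.02418.
6. A. Maillard, T. Bonnaire, G. Biroli. Topological exploration of high-dimensional empirical risk landscapes: general approach, and applications to phase retrieval. arXiv:2602.17779, 2026.
7. A. Montanari, Z. Wang. Phase transitions for feature learning in neural networks. arXiv:2602.01434, 2026.
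8. Y. Chen, Y. Chi, J. Fan, C. Ma. Gradient descent with random initialization: fast global convergence for nonconvex phase retrieval. *Math. Program.* 176, 2019.
9. F. Kovačević, H. C. Ji, D. Wu, M. Soltanolkotabi, M. Mondelli. Full-batch gradient descent outperforms one-pass SGD: sample complexity separation in single-index learning. arXiv:2602.02431, 2026.
10. Q. Han. Long-time dynamics and universality of nonconvex gradient descent. arXiv:2509.11426, 2025.
11. Y. Chen, Y. Shen, X. Xu. Approximate message passing with random initialization for phase retrieval. arXiv:2608.01654, 2026.
12. S. Chatterjee. Estimation in spin glasses: a first step. *Ann. Statist.* 35, 2007.
13. L. F. Cugliandolo, D. S. Dean, J. Kurchan. Fluctuation-dissipation theorems and entropy production in relaxational systems. *Phys. Rev. Lett.* 79, 1997.
14. C. Jin, R. Ge, P. Netrapalli, S. M. Kakade, M. I. Jordan. How to escape saddle points efficiently. *ICML*, 2017.
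15. J. W. Silverstein, Z. D. Bai. On the empirical distribution of eigenvalues of a class of large dimensional random matrices. *J. Multivariate Anal.* 54, 1995.
16. J. W. Silverstein, S.-I. Choi. Analysis of the limiting spectral distribution of large dimensional random matrices. *J. Multivariate Anal.* 54, 1995.
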